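# The Minimax Loss of Linear Prediction under Relative Entropy and Other Convex Losses

Claude

*Autonomous unpublished manuscript*

We study on-line prediction against the best convex combination of $N$ inputs. For the square loss, Kivinen and Warmuth bounded the learner's total loss in terms of $\ln N$ and the loss $K$ of the best combination. They asked for corresponding bounds for the relative entropy loss. We answer this question when the inputs are probability forecasts and the number of trials is unrestricted. For each fixed $c>1$, the smallest additive term in a bound $cK+a$ is $a=\Theta(N^{1/c})$, so logarithmic dependence on $N$ is impossible. The optimal order is attained by an implicit update based on a Tsallis entropy. The minimax total loss is asymptotic to $K\max\{1,\ln N/\ln K\}$ as $K\to\infty$, uniformly in $N$. We determine the minimax additional loss within a constant factor for all $K$ and $N$, which also settles the order of the small-loss regret in portfolio selection. Finally, for every nonnegative, convex, lower semicontinuous loss on a compact convex input domain, we characterize the best coefficient of $\ln N$ in the limit of large $N$.

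## 1. INTRODUCTION

In each of a sequence of trials, a learner is shown $N$ inputs, makes a prediction, and then sees an outcome. We think of the inputs as forecasts. A probability vector $\mathbf u$ defines a *linear predictor*, which averages the forecasts with weights $u_i$. We write $\mathrm{Loss}(A,S)$ and $\mathrm{Loss}(\mathbf u,S)$ for the total losses of an algorithm $A$ and of this predictor on a trial sequence $S$. Our subject is bounds of the form

$$\mathrm{Loss}(A,S)\le c\,\mathrm{Loss}(\mathbf u,S)+a \tag{1.1}$$

that hold for all probability vectors $\mathbf u$ and all sequences $S$ of any length. Let $a_c(N)$ be the infimum of the values $a$ for which some algorithm achieves (1.1).

Kivinen and Warmuth (1997) showed that for the square loss and bounded inputs, their exponentiated gradient (EG) algorithm achieves $a=O(\ln N)$ for every $c>1$. They formulated their updates for general losses, but their proofs covered only the square loss. They singled out the relative entropy loss, or *entropic loss*, as an open case. They also suggested that for this loss, the minimization problem behind the update should be solved without linearizing it.

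Later work covers several neighboring problems. Helmbold *et al.* (1999) treated the entropic loss when the linear function is first passed through a sigmoid. Srebro *et al.* (2010) treated losses with a bounded second derivative. In both cases the singularity of the logarithm is absent. It is present in portfolio selection, where the minimax additional loss over $\ell\ge N^2$ trials is $\Theta(N\ln \ell)$ (Cover, 1991; Ordentlich and Cover, 1998), and a simple multiplicative update achieves $O(\sqrt{\ell N\ln N})$ (Orseau *et al.*, 2017). Covering arguments give bounds in terms of $\ell$ for general classes (Rakhlin and Sridharan, 2015; Bilodeau *et al.*, 2020).

The closest result we know is the small-loss bound of Tsai *et al.* (2023) for portfolios. If the best predictor has loss $K$, their additional loss is of order $\sqrt{NK}+N$, up to factors polylogarithmic in $\ell$. This leaves open whether the dependence on $N$ can be sublinear, and whether the dependence on $\ell$ can be removed.

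We prove that for the entropic loss, with any number $m\ge2$ of possible events,

$$\frac{c}{60}\,(N^{1/c}-1)\;\le\; a_c(N)\;\le\;\Big(\frac{c}{c-1}\Big)^2c\,(N^{1/c}-1) \tag{1.2}$$

holds for all $c>1$ and $N\ge2$. Thus, coming within a factor 2 of the best linear predictor costs $\Theta(\sqrt N)$, and no constant factor permits a logarithmic additive term. The upper bound does come from exact minimization. However, the distance measure in the update must be changed, and its exponent depends on $c$.

Let $V(N,K)$ be the minimax total entropic loss on sequences for which some linear predictor has loss at most $K$. For all $N\ge2$ and $K\ge0$ we obtain

$$V(N,K)=K+\Theta\Big(k\ln\frac{NM}{k^2}\Big),\qquad M=K+16,\quad k=\min\Big\{N,\frac{M}{\ln M}\Big\}, \tag{1.3}$$

with absolute constants. In the range $k=N$, our algorithm for (1.3) takes time exponential in $N$. We also find the exact leading term: as $K\to\infty$, uniformly in $N$,

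$$V(N,K)=(1+o(1))\,K\max\Big\{1,\frac{\ln N}{\ln K}\Big\}. \tag{1.4}$$

For example, let $K=N^{1/3}$. Under the square loss, EG has total loss $(1+o(1))K$. Under the entropic loss, the best possible guarantee is $(3+o(1))K$.

Logarithmic dependence on $N$ returns if the bound may depend on $\ell$ and $m$. For known $\ell$, a smoothed version of EG that uses $O(mN)$ operations per trial has additional loss at most $\sqrt{2(m-1)\ell\ln N}$. No smaller constant is valid for all $\ell$ and $N$.

Finally, we determine which convex losses $L$ allow $a=O(\ln N)$ in (1.1). Vovk (1998) solved the corresponding problem for competing with the best single input. His condition asks, for all inputs $\mathbf x_i$ and weights $\mathbf w$, for a prediction $\hat y$ such that

$$L(y,\hat y)\le\min_{\mathbf v}\Big(c\sum_iv_iL(y,\mathbf x_i)+\alpha\, d_{\rm re}(\mathbf v,\mathbf w)\Big)\quad\text{for all }y,$$

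where $d_{\rm re}$ is the relative entropy. We show that for linear predictors, the right condition is obtained by moving the average inside the loss. The infimum of the values $\alpha$ that satisfy the new condition is exactly $\lim_N a_c(N)/\ln N$.

Section 2 fixes the notation. The algorithms are given in Section 3 and motivated in Section 4. Sections 5 and 6 contain the upper and lower bounds, which are brought together in Section 7. A reader interested only in (1.2) needs Sections 5.1, 5.2, and 6.1, and Theorem 7.1.

## 2. PRELIMINARIES

Let $P_N$ be the set of probability vectors in $\mathbf R^N$, with $N\ge2$. Inputs and predictions belong to a compact convex set $\mathcal X\subseteq\mathbf R^m$. The *instance* at trial $t$ is the matrix $X_t$ whose columns are the inputs $\mathbf x_{t,1},\dots,\mathbf x_{t,N}$. For each outcome $y$, the loss $L(y,\cdot):\mathcal X\to[0,\infty]$ is assumed to be convex and lower semicontinuous. We have

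$$\mathrm{Loss}(A,S)=\sum_tL(y_t,\hat y_t),\qquad \mathrm{Loss}(\mathbf u,S)=\sum_tL(y_t,X_t\mathbf u).$$

Algorithms are deterministic. Their predictions need not be averages of the inputs.

For the entropic loss, $\mathcal X=P_m$, the outcomes also belong to $P_m$, and

$$L(y,p)=\sum_{j=1}^my_j\ln\frac{y_j}{p_j}.$$

Terms with $y_j=0$ are zero. The case $m=2$ is the loss considered by Kivinen and Warmuth. If $y$ is a unit vector, we have the usual logarithmic loss.

For $c>1$ we always write

$$q=1-\frac1c,\qquad \beta=\frac1q=\frac c{c-1}.$$

We use two distance measures, both of the form

$$d(\mathbf v,\mathbf w)=\sum_i\big(\psi(v_i)-\psi(w_i)-\psi'(w_i)(v_i-w_i)\big).$$

A term with $w_i=0$ is zero if $v_i=0$ and infinite otherwise. The choice $\psi(v)=v\ln v$ gives $d_{\rm re}$. The choice $\psi(v)=-v^q/(q(1-q))$ gives the *Tsallis distance*

$$d_c(\mathbf v,\mathbf w)=\sum_i\delta_c(v_i,w_i),\qquad \delta_c(v,w)=\frac{(1-q)w^q+qvw^{q-1}-v^q}{q(1-q)}.$$

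In both cases $\psi$ is convex and continuous on $[0,1]$, and $\psi'(0+)=-\infty$. Every $\mathbf u\in P_N$ satisfies $\sum_iu_i^q\ge1$, so for the uniform vector $\mathbf s$ we have

$$d_c(\mathbf u,\mathbf s)\le c\beta\,(N^{1/c}-1),\qquad d_{\rm re}(\mathbf u,\mathbf s)\le\ln N. \tag{2.1}$$

We need two standard facts. The first concerns *mixtures* of algorithms $A_1,A_2,\dots$ with prior probabilities $\pi_h$ (see Haussler *et al.*, 1998). The mixture $A$ averages their predictions with weights proportional to $\pi_h\exp(-\text{past loss of }A_h)$. For the entropic loss, $e^{-L(y,\cdot)}$ is a multiple of a weighted geometric mean and hence concave. Induction gives $e^{-\mathrm{Loss}(A,S)}\ge\sum_h\pi_he^{-\mathrm{Loss}(A_h,S)}$, and therefore

$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(A_h,S)+\ln(1/\pi_h). \tag{2.2}$$

The second is the *$\varepsilon$-net theorem* for halfspaces (Haussler and Welzl, 1987; Blumer *et al.*, 1989). For a finitely supported probability measure on $\mathbf R^n$ and $0<\varepsilon\le1/e$, some set of $O((n/\varepsilon)\ln(1/\varepsilon))$ points of the support meets every closed halfspace of measure at least $\varepsilon$.

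## 3. THE MAIN ALGORITHMS

Our principal algorithm for the entropic loss is the following.

> **Algorithm** $\mathrm{TS}(c,\mathbf s)$
>
> **Parameters:** a factor $c>1$ and a start vector $\mathbf s\in P_N$ with positive components.
>
> **Initialization:** $\mathbf w_1=\mathbf s$.
>
> **Prediction:** $\hat y_t=X_t\mathbf w_t$.
>
> **Update:** $\mathbf w_{t+1}$ minimizes $d_c(\mathbf v,\mathbf w_t)+(c-1)L(y_t,X_t\mathbf v)$ over $\mathbf v\in P_N$.

When $c$ is very close to 1, it pays to try many start vectors. Let $n=\lceil\beta^2\rceil$. For each of the $n^N$ vectors $\mathbf z$ with $z_i^q\in\{1/n,2/n,\dots,1\}$, let $\mathbf s(\mathbf z)$ minimize $d_c(\cdot,\mathbf z)$ over $P_N$. The algorithm $\mathrm{NET}(c)$ is the mixture, with uniform prior, of the algorithms $\mathrm{TS}(c,\mathbf s(\mathbf z))$.

The smoothed EG algorithm, also for the entropic loss, has an explicit update. It evaluates the gradient at a shifted point and predicts with half of the shift.

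> **Algorithm** $\mathrm{SEG}(\eta)$
>
> **Parameter:** a learning rate $0<\eta\le1$.
>
> **Initialization:** $\mathbf w_1$ is uniform.
>
> **Prediction:** with $p=X_t\mathbf w_t$ and $\tilde p_j=p_j+\eta(1-p_j)$, predict $\hat y_{t,j}=(p_j+\tilde p_j)/(2+\eta(m-1))$.
>
> **Update:** $w_{t+1,i}$ is proportional to $w_{t,i}\exp\big(\eta\sum_jy_{t,j}x_{t,i,j}/\tilde p_j\big)$.

For a general loss we need a definition. Let $c\ge1$ and $\alpha>0$. We say that $L$ satisfies the *$(c,\alpha)$-condition* if for every $n$, every matrix $X$ with $n$ columns in $\mathcal X$, and every $\mathbf w\in P_n$, there is a prediction $\hat y\in\mathcal X$ such that

$$L(y,\hat y)\le cL(y,X\mathbf v)+\alpha\,d_{\rm re}(\mathbf v,\mathbf w)\quad\text{for all } y \text{ and all }\mathbf v\in P_n. \tag{3.1}$$

> **Algorithm** $\mathrm{XEG}_L(c,\alpha)$
>
> **Parameters:** a loss $L$ that satisfies the $(c,\alpha)$-condition.
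>
> **Initialization:** $\mathbf w_1$ is uniform.
>
> **Prediction:** any $\hat y_t$ that satisfies (3.1) for $X_t$ and $\mathbf w_t$.
>
> **Update:** $\mathbf w_{t+1}$ minimizes $d_{\rm re}(\mathbf v,\mathbf w_t)+(c/\alpha)L(y_t,X_t\mathbf v)$ over $\mathbf v\in P_N$.

## 4. DERIVATION OF THE UPDATES

This section is motivation only, and the later proofs do not use it.

Kivinen and Warmuth derived their updates by approximately minimizing $d(\mathbf v,\mathbf w_t)+\eta L(y_t,X_t\mathbf v)$. Exact minimization is now called an implicit update (Kulis and Bartlett, 2010).

With $d=d_{\rm re}$ and a fixed $\eta>0$, exact minimization is not enough for the entropic loss. Let two inputs give an event the probabilities 1 and 0, and suppose that the event fails $T$ times and then occurs. Each of the first $T$ updates multiplies $w_1/w_2$ by at most $e^{-\eta}$. From a uniform start, the prediction $X_t\mathbf w_t$ therefore loses at least $\eta T$ at the last trial. The predictor with $u_1=1/(T+1)$ has total loss at most $1+\ln(T+1)$.

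Small weights must therefore decrease more slowly, and the factor $c$ suggests how slowly. Suppose that one input gives the observed event probability 1 and all the others give it probability 0. If that input has a small weight $w$, the algorithm loses $\ln(1/w)$. A predictor that gives it weight $v$ accounts for $c\ln(1/v)$ of this. The distance term must begin to pay when $v$ reaches $w^{1/c}$. Since the distance is roughly $v|\psi'(w)|$, we want $|\psi'(w)|$ to be of order $w^{-1/c}$, which leads to $d_c$.

Tsallis entropies are familiar regularizers in bandit problems (Audibert and Bubeck, 2009; Abernethy *et al.*, 2015). Here the stationarity condition for the update of TS is

$$w_{t+1,i}=\Big(w_{t,i}^{-1/c}+\lambda-q\sum_jy_{t,j}x_{t,i,j}/r_j\Big)^{-c},$$

where $r=X_t\mathbf w_{t+1}$ and $\lambda$ is a normalizing constant. Thus, the update is a convex problem whose solution is determined by $m+1$ numbers.

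## 5. WORST-CASE UPPER BOUNDS FOR THE TOTAL LOSS

### 5.1. Basic Method

For the implicit algorithms, we first bound the loss at a trial by a multiple of the minimum value in the update. The following standard lemma (cf. Chen and Teboulle, 1993) then converts this value into progress towards $\mathbf u$.

LEMMA 5.1. *Let $d$ be $d_{\rm re}$ or $d_c$, let $\mathbf w\in[0,1]^N$, and let $f:P_N\to[0,\infty]$ be convex and lower semicontinuous. Let $\mathbf w'$ minimize $f+d(\cdot,\mathbf w)$ over $P_N$. If $\mathbf u\in P_N$ and $f(\mathbf u)+d(\mathbf u,\mathbf w)<\infty$, then $w_i'>0$ whenever $u_i>0$, and*

$$f(\mathbf w')+d(\mathbf w',\mathbf w)\le f(\mathbf u)+d(\mathbf u,\mathbf w)-d(\mathbf u,\mathbf w').$$

*Proof.* Minimality and the convexity of $f$ give, for $0<\theta<1$,

$$0\le f(\mathbf u)-f(\mathbf w')+\frac{d(\mathbf w'+\theta(\mathbf u-\mathbf w'),\mathbf w)-d(\mathbf w',\mathbf w)}{\theta}.$$

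Let $\theta\to0$. If $w_i'=0<u_i$ for some $i$, the quotient tends to $-\infty$, which is impossible. Otherwise it tends to

$$\sum_{i:w_i'>0}(\psi'(w_i')-\psi'(w_i))(u_i-w_i')=d(\mathbf u,\mathbf w)-d(\mathbf u,\mathbf w')-d(\mathbf w',\mathbf w).\qquad∎$$

### 5.2. Worst-Case Loss Bounds for TS and NET

In this subsection and the next, $L$ is the entropic loss. The main step is a scalar inequality. Write $\varphi(z,w)=z\ln(z/w)-z+w$.

LEMMA 5.2. *For $c>1$, $z\in[0,1]$, and $v,w\in(0,1]$, we have*

$$\varphi(z,w)\le c\,\varphi(z,v)+\beta\,\delta_c(v,w).$$

*Proof.* Let $\rho=v/w$. Then $\delta_c(v,w)=w^qf(\rho)$, where $f(1)=f'(1)=0$ and $f''(\rho)=\rho^{q-2}$.

Assume first that $w\ge v^c$. The function $\varphi(z,w)-c\varphi(z,v)$ is concave in $z\ge0$ and has its maximum at $z=w\rho^\beta$. The maximum value is $wF(\rho)$, where

$$F(\rho)=(c-1)\rho^\beta-c\rho+1.$$

We have $F(1)=F'(1)=0$ and $F''(\rho)=\beta\rho^{\beta-2}$, so $F\ge0$. It suffices to show $wF(\rho)\le\beta w^qf(\rho)$.

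On $(0,1]$ we have $F''\le\beta f''$, because $\beta>q$. Hence $F\le\beta f$ there. Since $w\le w^q$, this settles the case $\rho\le1$.

Let $\rho>1$. The assumption $w\ge v^c$ is equivalent to $w^{1/c}\le\rho^{1-\beta}$. Hence $wF(\rho)\le w^qH(\rho)$, where

$$H(\rho)=\rho^{1-\beta}F(\rho)=(c-1)\rho-c\rho^{2-\beta}+\rho^{1-\beta}.$$

Again $H(1)=H'(1)=0$. Using $c(\beta-1)=\beta$, we get for $\rho\ge1$

$$H''(\rho)=\beta\rho^{-\beta}\Big(2-\beta+\frac{\beta-1}{\rho}\Big)\le\beta\rho^{-\beta}\le\beta\rho^{q-2}.$$

The last step holds because $q+\beta=q+1/q\ge2$. Thus $H(\rho)\le\beta f(\rho)$, as required.

It remains to consider $w<v^c$. Fix $z$ and $v$, and let $E(w)=c\varphi(z,v)+\beta\delta_c(v,w)-\varphi(z,w)$. For $w\le v^c$ we have

$$wE'(w)=z-w-\beta\,(vw^{-1/c}-w^q)\le1-w-\beta(1-w^q)\le0,$$

where we used $z\le1$ and $w^q\le1-q(1-w)$. Therefore $E(w)\ge E(v^c)$, and $E(v^c)\ge0$ by the first part. ∎

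We pass from scalars to predictions through the Rényi divergence of order $\beta$. The next proof uses its variational formula and its data processing inequality (see van Erven and Harremoës, 2014), both of which we verify.

LEMMA 5.3. *Let $\mathbf v,\mathbf w\in P_N$ have positive components. For every instance $X$ and outcome $y$,*

$$L(y,X\mathbf w)\le cL(y,X\mathbf v)+\beta\,d_c(\mathbf v,\mathbf w).$$

*Proof.* Let $p=X\mathbf w$ and $r=X\mathbf v$. These vectors have the same support. We may assume that it contains the support of $y$, since otherwise the right-hand side is infinite. Then

$$L(y,p)-cL(y,r)=(c-1)\sum_{j:y_j>0}y_j\ln\frac{p_j(r_j/p_j)^\beta}{y_j}\le(c-1)\ln\sum_{j:p_j>0}p_j(r_j/p_j)^\beta. \tag{5.1}$$

The ratio $r_j/p_j$ is the average of the ratios $v_i/w_i$ with weights $w_ix_{i,j}/p_j$. By Jensen's inequality and $\sum_jx_{i,j}=1$, the last sum in (5.1) is at most $Z=\sum_iw_i(v_i/w_i)^\beta$.

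Define $\mathbf z\in P_N$ by $z_i=w_i(v_i/w_i)^\beta/Z$. The identity in (5.1), applied to $\mathbf z,\mathbf w,\mathbf v$ in place of $y,p,r$, gives

$$(c-1)\ln Z=d_{\rm re}(\mathbf z,\mathbf w)-c\,d_{\rm re}(\mathbf z,\mathbf v)=\sum_i\big(\varphi(z_i,w_i)-c\varphi(z_i,v_i)\big).$$

Now apply Lemma 5.2 to each term. ∎

THEOREM 5.4. *For the entropic loss and all $c>1$, $S$, and $\mathbf u\in P_N$, we have*

$$\mathrm{Loss}(\mathrm{TS}(c,\mathbf s),S)\le c\,\mathrm{Loss}(\mathbf u,S)+\beta\,d_c(\mathbf u,\mathbf s). \tag{5.2}$$

*For uniform $\mathbf s$, the last term is at most $c\beta^2(N^{1/c}-1)$. Further,*

$$\mathrm{Loss}(\mathrm{NET}(c),S)\le c\,\mathrm{Loss}(\mathbf u,S)+N+N\ln\lceil\beta^2\rceil. \tag{5.3}$$

*Proof.* Assume $\mathrm{Loss}(\mathbf u,S)<\infty$. Then every positive weight vector has finite loss at each trial, so Lemma 5.1 shows inductively that all the vectors $\mathbf w_t$ are positive. Apply Lemma 5.3 with $\mathbf v=\mathbf w_{t+1}$, and then Lemma 5.1 with $f(\mathbf v)=(c-1)L(y_t,X_t\mathbf v)$. Since $\beta(c-1)=c$, we get

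$$
\begin{aligned}
L(y_t,\hat y_t)&\le cL(y_t,X_t\mathbf w_{t+1})+\beta d_c(\mathbf w_{t+1},\mathbf w_t)\\
&\le cL(y_t,X_t\mathbf u)+\beta\big(d_c(\mathbf u,\mathbf w_t)-d_c(\mathbf u,\mathbf w_{t+1})\big).
\end{aligned}
$$

Summing over $t$ gives (5.2). The claim for uniform $\mathbf s$ follows from (2.1).

For (5.3), choose a grid vector $\mathbf z$ with $0\le z_i^q-u_i^q\le1/n$ for all $i$. Since $u_iz_i^{q-1}\le u_i^q$, we have

$$\delta_c(u_i,z_i)\le(z_i^q-u_i^q)/q\le\beta/n.$$

Lemma 5.1 with $f=0$ shows that $\mathbf s(\mathbf z)$ is positive and that $d_c(\mathbf u,\mathbf s(\mathbf z))\le d_c(\mathbf u,\mathbf z)$. For this start vector, the last term of (5.2) is at most $N\beta^2/n\le N$. By (2.2), mixing adds at most $N\ln n$. ∎

### 5.3. Worst-Case Loss Bounds for SEG

THEOREM 5.5. *For the entropic loss, every sequence $S$ of $\ell$ trials, and every $\mathbf u\in P_N$,*

$$\mathrm{Loss}(\mathrm{SEG}(\eta),S)\le\mathrm{Loss}(\mathbf u,S)+\frac{\ln N}\eta+\frac{\eta(m-1)\ell}2.$$

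*Consequently, if $\ell$ is known, additional loss at most $\sqrt{2(m-1)\ell\ln N}$ is achievable.*

*Proof.* Consider one trial, with old and new weights $\mathbf w$ and $\mathbf w'$, and let $r=X\mathbf u$. Hölder's inequality, applied to the normalizing factor of the update, gives

$$\frac{d_{\rm re}(\mathbf u,\mathbf w)-d_{\rm re}(\mathbf u,\mathbf w')}\eta\ge\sum_jy_jB_j,\qquad B_j=\frac{r_j-p_j}{\tilde p_j}-\frac1\eta\ln\sum_iw_ie^{\eta(x_{i,j}-p_j)/\tilde p_j}.$$

Fix $j$ and let $\sigma=1-p_j/\tilde p_j=\eta(1-p_j)/\tilde p_j\in[0,1]$. When $i$ is drawn from $\mathbf w$, the exponent in $B_j$ has mean zero and is at most $\sigma$. Its second moment is at most $\eta^2p_j(1-p_j)/\tilde p_j^2=\eta\sigma(1-\sigma)$. The function $(e^z-1-z)/z^2$, with value $1/2$ at zero, is increasing. Hence the logarithm in $B_j$ is at most

$$\eta\sigma(1-\sigma)\frac{e^\sigma-1-\sigma}{\sigma^2}=\eta(1-\sigma)\sum_{n\ge1}\frac{\sigma^n}{(n+1)!}\le\eta\Big(\frac\sigma2-\frac{\sigma^2}3\Big).$$

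Using $-\ln(1-\sigma/2)\le\sigma/2+\sigma^2/4$, we obtain

$$B_j\ge\frac{r_j}{\tilde p_j}-1+\frac\sigma2+\frac{\sigma^2}3\ge\ln\frac{r_j}{\tilde p_j(1-\sigma/2)}=\ln\frac{r_j}{\hat y_j}-\ln\Big(1+\frac{\eta(m-1)}2\Big).$$

Since $\sum_jy_j\ln(r_j/\hat y_j)=L(y,\hat y)-L(y,r)$, summing over the trials proves the first claim.

For the second claim, take $\eta=\sqrt{2\ln N/((m-1)\ell)}$ if this is at most 1. Otherwise, always predicting the uniform distribution gives additional loss at most $\ell\ln m\le\ell(m-1)\le\sqrt{2(m-1)\ell\ln N}$. ∎

### 5.4. Worst-Case Loss Bounds for XEG

THEOREM 5.6. *If $L$ satisfies the $(c,\alpha)$-condition, then for all $S$ and $\mathbf u\in P_N$,*

$$\mathrm{Loss}(\mathrm{XEG}_L(c,\alpha),S)\le c\,\mathrm{Loss}(\mathbf u,S)+\alpha\ln N.$$

*Proof.* Assume $\mathrm{Loss}(\mathbf u,S)<\infty$. By Lemma 5.1, $d_{\rm re}(\mathbf u,\mathbf w_t)$ stays finite. Inequality (3.1) with $\mathbf v=\mathbf w_{t+1}$, followed by Lemma 5.1, gives

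$$L(y_t,\hat y_t)\le cL(y_t,X_t\mathbf u)+\alpha\big(d_{\rm re}(\mathbf u,\mathbf w_t)-d_{\rm re}(\mathbf u,\mathbf w_{t+1})\big).$$

Now sum over $t$ and use (2.1). ∎

## 6. LOWER BOUNDS

### 6.1. Rare Events

Our first construction is for the entropic loss. It uses only two of the $m$ events, which we call *hit* and *miss*, and each outcome is one of these. To *probe* input $i$ means to present the instance in which input $i$ is certain of a hit and all the other inputs are certain of a miss. The predictor $\mathbf u$ then gives a hit the probability $u_i$.

The proof uses the normalization argument of Shtarkov (1987). The underlying effect is related to the cost of new symbols in coding over large alphabets (Orlitsky and Santhanam, 2004).

LEMMA 6.1. *Let $A$ be any algorithm for the entropic loss.*

(a) *There are a sequence $S$ of at most $N$ probes and a vector $\mathbf u\in P_N$ such that $\mathrm{Loss}(\mathbf u,S)=0$ and $\mathrm{Loss}(A,S)\ge\ln N$.*

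(b) *Let $c\ge1$, and let $g$ and $T$ be integers with $1\le g\le N-1$ and $T\ge g$. There are a sequence $S$ of at most $NT$ probes and a vector $\mathbf u\in P_N$ such that $\mathrm{Loss}(\mathbf u,S)\le g\ln(eT)$ and*

$$\mathrm{Loss}(A,S)\ge c\,\mathrm{Loss}(\mathbf u,S)+g\ln\Big(\frac N{2g}\sum_{\tau=g}^T(e\tau)^{-c}\Big).$$

*Proof.* In both parts we define a family of sequences in which each instance is determined by the earlier outcomes, and no outcome string is a prefix of another. The quantity $e^{-\mathrm{Loss}(A,S)}$ is the product of the probabilities that $A$ assigns to the outcomes. Summing over such a family therefore gives

$$\sum_Se^{-\mathrm{Loss}(A,S)}\le1. \tag{6.1}$$

For (a), choose an index $i$ and probe the inputs $1,\dots,i$, with a hit only at the last probe. The $i$th unit vector has loss zero. There are $N$ such sequences, so (6.1) gives the claim.

For (b), form $g$ disjoint groups of $n=\lfloor(N-1)/g\rfloor$ inputs, leaving input $N$ outside all groups. Note that $N\le g(n+1)\le2gn$. In each group $h$, choose an input $i_h$ and a time $\tau_h\in\{g,\dots,T\}$.

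The groups are processed in order. Within a group, the inputs are taken in order and each is probed $T$ times. Every outcome is a miss until the $\tau_h$th probe of $i_h$, which is a hit and ends the processing of the group.

Give input $i_h$ the weight $1/\tau_h$. These weights sum to at most 1, and we put the remainder on input $N$. The loss of this vector $\mathbf u$ in group $h$ is

$$\ln\tau_h-(\tau_h-1)\ln(1-1/\tau_h)\le\ln(e\tau_h),$$

where the left-hand side is zero for $\tau_h=1$.

Let $Z=n\sum_{\tau=g}^T(e\tau)^{-c}$. The numbers $Z^{-g}\prod_h(e\tau_h)^{-c}$ sum to 1 over all the choices. By (6.1), for some choice $e^{-\mathrm{Loss}(A,S)}$ is at most the corresponding number. For that choice,

$$\mathrm{Loss}(A,S)\ge c\sum_h\ln(e\tau_h)+g\ln Z,$$

which proves (b). ∎

### 6.2. General Losses

The second construction gives instances on which linear predictors can reproduce every sequence of reweightings, drawn from a finite list, whose total relative entropy is somewhat below $\ln N$. The argument follows the work of Dyer *et al.* (1992) on random polytopes. Naszódi (2019) uses $\varepsilon$-nets in a similar way.

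LEMMA 6.2. *Let $X$ have $n$ columns in $\mathcal X$, let $\mathbf w\in P_n$, and let $\mathcal V\subset P_n$ be a finite set of vectors with $d_{\rm re}(\mathbf v,\mathbf w)<\infty$. There is a constant $C$ with the following property. For all $\ell\ge1$, $D\ge1$, and $N\ge C\ell De^D$, there are instances $X_1,\dots,X_\ell$ with $N$ inputs such that whenever $h\le\ell$ and $\mathbf v_1,\dots,\mathbf v_h\in\mathcal V$ satisfy*

$$\sum_{t\le h}d_{\rm re}(\mathbf v_t,\mathbf w)\le D-C\sqrt\ell,$$

*some $\mathbf u\in P_N$ satisfies $X_t\mathbf u=X\mathbf v_t$ for all $t\le h$.*

*Proof.* Let $\mu$ be the distribution of a sequence $(\xi_1,\dots,\xi_\ell)\in\mathbf R^{m\ell}$ of columns of $X$, with indices drawn independently from $\mathbf w$. For $C$ large enough, the $\varepsilon$-net theorem provides $N$ such sequences, repetitions allowed, that meet every closed halfspace of measure at least $e^{-D}$. Let the $i$th of them be the sequence of values of input $i$.

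Suppose that no suitable $\mathbf u$ exists. Then $(X\mathbf v_1,\dots,X\mathbf v_h)$ lies outside the convex hull of the $N$ sequences truncated to length $h$. Hence there is an affine function

$$W=\sum_{t\le h}W_t,\qquad W_t=\theta_t\cdot(\xi_t-X\mathbf v_t),$$

that is negative on all $N$ sequences. We get a contradiction by showing $\mu(W\ge0)\ge e^{-D}$.

Define $\nu$ like $\mu$, but draw the $t$th index from $\mathbf v_t$ for $t\le h$. Let $\pi$ be the smallest positive component of any vector in $\mathcal V$. Under $\nu$, the variables $W_t$ are independent, have mean zero, and satisfy $W_t^2\le\mathrm E W_t^2/\pi$. Therefore $\mathrm EW^4\le(3+1/\pi)(\mathrm EW^2)^2$. If $\mathrm EW^2>0$, the Cauchy–Schwarz and Hölder inequalities give

$$\nu(W\ge0)\ge\frac{(\mathrm E|W|)^2}{4\,\mathrm EW^2}\ge\frac{(\mathrm EW^2)^2}{4\,\mathrm EW^4}\ge\omega,\qquad\text{where }\ \omega=\frac1{4(3+1/\pi)}.$$

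If $\mathrm EW^2=0$, then $\nu(W\ge0)=1$.

Under $\nu$, the log-likelihood ratio $\ln(\nu/\mu)$ of the index sequence has mean $\sum_td_{\rm re}(\mathbf v_t,\mathbf w)$. Its variance is at most $\sigma^2\ell$, where $\sigma>0$ depends only on $\mathcal V$ and $\mathbf w$. By Chebyshev's inequality, it exceeds its mean by more than $\sigma\sqrt{2\ell/\omega}$ with probability at most $\omega/2$. Thus

$$\mu(W\ge0)\ge\frac\omega2\exp\big(-D+C\sqrt\ell-\sigma\sqrt{2\ell/\omega}\big)\ge e^{-D},$$

provided that $C\ge\sigma\sqrt{2/\omega}+\ln(2/\omega)$. ∎

THEOREM 6.3. *If $L$ does not satisfy the $(c,\alpha)$-condition, then $\liminf_{N\to\infty}a_c(N)/\ln N\ge\alpha$.*

*Proof.* Let $X$ and $\mathbf w$ violate the condition. Then every $\hat y\in\mathcal X$ satisfies

$$L(y,\hat y)>cL(y,X\mathbf v)+\alpha\,d_{\rm re}(\mathbf v,\mathbf w)+\varepsilon \tag{6.2}$$

for some $y$, $\mathbf v$, and $\varepsilon>0$. By lower semicontinuity, (6.2) defines a relatively open set of predictions. Since $\mathcal X$ is compact, a finite list of pairs $(y,\mathbf v)$ and a single $\varepsilon$ suffice for all $\hat y$. We may assume that the right-hand side is finite for each listed pair. Let $\mathcal V$ consist of the listed vectors, and let $B=\max_{\mathbf v\in\mathcal V}d_{\rm re}(\mathbf v,\mathbf w)$.

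For large $N$, Lemma 6.2 applies with $D=\ln N-3\ln\ln N$ and $\ell=\lceil\alpha D/\varepsilon\rceil$. Present its instances to the algorithm. After each prediction, select a listed pair $(y_t,\mathbf v_t)$ that satisfies (6.2), and give $y_t$ as the outcome. Stop after $\ell$ trials, or as soon as $\sum_td_{\rm re}(\mathbf v_t,\mathbf w)$ exceeds $D-C\sqrt\ell-B$.

Suppose that $h$ trials were played. The sum is at most $D-C\sqrt\ell$, so the lemma provides a vector $\mathbf u$. By (6.2),

$$\mathrm{Loss}(A,S)-c\,\mathrm{Loss}(\mathbf u,S)\ge\alpha\sum_{t\le h}d_{\rm re}(\mathbf v_t,\mathbf w)+\varepsilon h\ge\alpha(D-C\sqrt\ell-B)$$

for either reason of stopping. The last expression is $(\alpha-o(1))\ln N$. ∎

The same lemma shows that the constant in Theorem 5.5 is sharp.

THEOREM 6.4. *Let $m\ge2$ and $\gamma<\sqrt{2(m-1)}$. There are arbitrarily large $\ell$ and $N$ for which every algorithm has additional entropic loss more than $\gamma\sqrt{\ell\ln N}$ on some sequence of $\ell$ trials.*

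*Proof.* Let $X$ be the $m\times m$ identity matrix, let $\mathbf w$ be uniform, and fix a small $\theta>0$. Let $\mathcal V$ consist of the vectors $(1-\theta)\mathbf w+\theta\mathbf e_j$. They all have the same relative entropy $B=(m-1)\theta^2/2+O(\theta^3)$ from $\mathbf w$. Apply Lemma 6.2 with $D=\ell B+C\sqrt\ell$ and $N=\lceil C\ell De^D\rceil$. Then $\ln N=(1+o(1))\ell B$ as $\ell\to\infty$.

At each trial, give an outcome $\mathbf e_j$ with $\hat y_{t,j}\le1/m$. By the lemma, some linear predictor assigns every outcome the probability $(1+(m-1)\theta)/m$. The additional loss is therefore at least $\ell\ln(1+(m-1)\theta)$. Finally, $\ln(1+(m-1)\theta)/\sqrt B$ tends to $\sqrt{2(m-1)}$ as $\theta\to0$. ∎

## 7. COMPARISON OF THE UPPER AND LOWER BOUNDS

### 7.1. The Entropic Loss

THEOREM 7.1. *For the entropic loss, (1.2) holds for all $m\ge2$, $N\ge2$, and $c>1$. The lower bound already holds on sequences of at most $N^2$ trials.*

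*Proof.* The upper bound is in Theorem 5.4. If $N^{1/c}<30$, then Lemma 6.1(a) and the inequality $\ln z\ge(z-1)/z$ give

$$a_c(N)\ge c\ln N^{1/c}\ge c(N^{1/c}-1)/30.$$

Otherwise, let $g=\lfloor N^{1/c}/30\rfloor\ge N^{1/c}/60$ and $T=2g-1\le N$. Then $N\ge(30g)^c\ge2(2e^2g)^c$. The argument of the logarithm in Lemma 6.1(b) is at least $(N/2)(2eg)^{-c}\ge e^c$. Hence $a_c(N)\ge cg$. ∎

In particular, allowing factors polylogarithmic in $\ell$ in the additive term would not restore a logarithmic dependence on $N$.

We next eliminate the parameter $c$. Formally, $V(N,K)=\inf_A\sup_S\mathrm{Loss}(A,S)$, where $S$ ranges over the finite sequences with $\min_{\mathbf u}\mathrm{Loss}(\mathbf u,S)\le K$. Define $\Delta(N,K)$ in the same way, with the additional loss $\mathrm{Loss}(A,S)-\min_{\mathbf u}\mathrm{Loss}(\mathbf u,S)$ in place of the total loss.

THEOREM 7.2. *Consider the entropic loss with $m\ge2$. For $N\ge2$ and $K\ge0$, let*

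$$M=K+16,\qquad k=\min\{N,M/\ln M\},\qquad G=\ln(NM/k^2).$$

(a) *We have $V(N,K)-K=\Delta(N,K)=\Theta(kG)$, with absolute constants.*

(b) *As $K\to\infty$, we have $V(N,K)=(1+o(1))K\max\{1,\ln N/\ln K\}$, uniformly in $N$ and $m$.*

*Proof.* Clearly $V\le K+\Delta$. For the converse, we show that any unused part of $K$ can be spent. Let all inputs be $(\frac12,\frac12,0,\dots,0)$, and choose whichever of the outcomes $(\frac12\pm\theta,\frac12\mp\theta,0,\dots,0)$ is worse for the algorithm. All linear predictors incur the same loss, which can be made any number in $[0,\ln2]$ by the choice of $\theta$. The algorithm loses at least as much, because $\hat y_1\hat y_2\le1/4$. Appending such trials to a sequence gives $V\ge K+\Delta$.

*Upper bound in* (a). Note that $G\ge\ln\ln M\ge1$, and that (1.1) implies $\Delta\le(c-1)K+a$.

If $k=N$, then $G=\ln(M/N)$. Use NET with $c=1+N/M$, so that $\beta=1+M/N$. By (5.3),

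$$\Delta\le2N+N\ln\lceil(1+M/N)^2\rceil=O(NG).$$

If $k=M/\ln M$, then $G=\ln(N/k)+\ln\ln M$ and $\ln k\ge\frac12\ln M>1$. Use TS with the uniform start vector and $c=1+\varepsilon$, where $\varepsilon=4G/\ln k$. Then $\varepsilon K\le8kG$ and

$$\ln\frac{N^{1/c}}k=\frac{\ln(N/k)-4G}c\le-\frac{4\ln\ln M}c.$$

If $\varepsilon\ge1$, then $c\le2\varepsilon$, $\beta\le2$, and $N^{1/c}\le k$. Hence $c\beta^2N^{1/c}\le8\varepsilon k\le32kG$. If $\varepsilon<1$, then $c<2$, $\beta\le2/\varepsilon\le\frac12\ln M$, and $N^{1/c}\le k/\ln^2M$. Hence $c\beta^2N^{1/c}\le k$. In both cases Theorem 5.4 gives $\Delta\le40kG$.

*Lower bound in* (a). If $K\le250$, then $kG=O(\ln N)$, and Lemma 6.1(a) suffices. Assume $K>250$, so that $K\ge M/2$.

Let $g$ be an integer with $1\le g\le N-1$ and $g\ln(eg)<K$. Apply Lemma 6.1(b) with $c=1$ and $T=\lfloor e^{K/g-1}\rfloor\ge g$. Since $\sum_{\tau=g}^T1/\tau\ge\ln((T+1)/g)$, we obtain

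$$\Delta\ge g\ln\Big(\frac N{2eg}\Big(\frac Kg-\ln(eg)\Big)\Big). \tag{7.1}$$

If $g\ln(eg)\le K/2$, the right-hand side is at least $g\ln(NM/(22g^2))$.

Take $g=\lceil k/16\rceil$, which is at most $N-1$. If $k\ge16$, then $g\le k/8$. Hence $g\ln(eg)\le M/8\le K/2$ and $22g^2\le k^2$, which gives $\Delta\ge kG/16$. If $k<16$, then $g=1$. Since $NM\ge22^2$, we get $\Delta\ge\frac12\ln(NM)\ge kG/32$.

*Proof of* (b). Let $\rho=\max\{1,\ln N/\ln K\}$ and $\theta=(\ln K)^{-1/2}$. Use TS with $c=(1+\theta)\rho$. For large $K$ we have $\beta\le1+1/\theta$ and $N^{1/c}\le K^{1-\theta/2}$, so

$$V\le cK\Big(1+(1+\sqrt{\ln K})^2e^{-\sqrt{\ln K}/2}\Big)=(1+o(1))\rho K.$$

If $N\le K$, the matching lower bound is $V\ge K$. If $N>K$, use (7.1) with $g=\lfloor K/\ln K\rfloor$. For large $K$ we have $K/g-\ln(eg)\ge\ln\ln K-1\ge2e$. Therefore

$$V\ge K+g\ln(N/g)\ge g\ln N=(1-o(1))\rho K.\qquad∎$$

It is not necessary to know $K$. For each integer $h\ge0$, take an algorithm whose guarantee is within 1 of $V(N,h)$, and mix these with priors $1/((h+1)(h+2))$. By (2.2), the mixture has loss at most $V(N,\lceil K\rceil)+1+2\ln M$ whenever some linear predictor has loss $K$. We have $kG\ge\ln M$: for $k=N$ this follows from $NG\ge G+N-1$, and otherwise from $k\ge\ln M$. Hence this one algorithm achieves both upper bounds of Theorem 7.2 for all $K$.

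### 7.2. Portfolio Selection

An investor chooses $\mathbf w_t\in P_N$, observes price relatives $\mathbf r_t\in[0,1]^N$, and loses $\ln(1/(\mathbf w_t\cdot\mathbf r_t))$. We use the normalization $\max_ir_{t,i}=1$, which does not affect the additional loss.

COROLLARY 7.3. *On market sequences of unrestricted length for which the best constant rebalanced portfolio loses at most $K$, the minimax additional loss is $\Theta(kG)$, with $k$ and $G$ as in Theorem 7.2.*

*Proof.* The algorithms TS and NET average the inputs with weights fixed before the instance is seen. With inputs $(r_{t,i},1-r_{t,i})$ and outcome $(1,0)$, they are portfolio strategies with the same losses. This gives the upper bound.

Conversely, a portfolio strategy defines a prediction algorithm for probes. The algorithm predicts $X_t\mathbf w_t$ and then reports as $r_{t,i}$ the probability that input $i$ gave to the outcome. These price relatives are normalized, and the losses agree. The lower bound for $\Delta$ used only probes, so it applies. ∎

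### 7.3. Other Loss Functions

Let $\alpha_c$ be the infimum of the values $\alpha>0$ for which $L$ satisfies the $(c,\alpha)$-condition, with $\alpha_c=\infty$ if there are none.

THEOREM 7.4. *Let $\mathcal X\subset\mathbf R^m$ be compact and convex, and let each $L(y,\cdot):\mathcal X\to[0,\infty]$ be convex and lower semicontinuous. For every $c\ge1$ we have $a_c(N)\le\alpha_c\ln N$ for all $N$, and*

$$\lim_{N\to\infty}\frac{a_c(N)}{\ln N}=\alpha_c.$$

*Proof.* Apply Theorem 5.6 to each $\alpha>\alpha_c$, and Theorem 6.3 to each positive $\alpha<\alpha_c$. ∎

The condition is often easy to check, using $\hat y=X\mathbf w$ and the inequality $(s+t)^2\le cs^2+\beta t^2$. For example, the Hellinger loss $\sum_j(\sqrt{y_j}-\sqrt{p_j})^2$ on $P_m$ is the square of a metric and satisfies $L(X\mathbf v,X\mathbf w)\le d_{\rm re}(\mathbf v,\mathbf w)$. Hence $\alpha_c\le\beta$. For known $K>0$, optimizing $c$ gives total loss at most $(\sqrt K+\sqrt{\ln N})^2$, for every $m$.

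For the square loss on $[0,1]$, Pinsker's inequality gives $\alpha_c\le\beta/2$ in the same way, which recovers the coefficient of Kivinen and Warmuth. For the entropic loss, Theorem 7.1 shows that $\alpha_c=\infty$ for every $c$.

## 8. CONCLUSIONS

For convex losses and convex combinations of inputs, the exact update with the relative entropy distance, combined with a suitable prediction, attains the best asymptotic coefficient of $\ln N$ whenever a finite one exists. For the entropic loss none exists. The same update principle with the Tsallis distance then attains the optimal order $N^{1/c}$.

Several questions remain. We do not know the leading constant of $a_c(N)$ for the entropic loss. For $K$ much larger than $N\ln N$, our optimal bound $O(N\ln(K/N))$ uses exponentially many start vectors, and a polynomial-time algorithm with this guarantee would be of interest. Our lower bound in that range uses very long sequences. We have not determined the minimax loss when $K$ and $\ell$ are bounded simultaneously.
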